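# Verifying Global Optimality over Bivalent Constraints: A Dichotomy for Minor-Closed Classes of Rooted Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a given point can be recognized in polynomial time as a global minimizer of a quadratic function over $\{-1,1\}^n$. The sign structure at the point is recorded by a rooted graph. Its edges are the terms that the point minimizes, and its roots are the variables occurring in the remaining nonconstant terms. We classify all minor-closed classes of such patterns. If the class excludes one doubled star and one doubled path, then global optimality is verifiable in polynomial time and is characterized by a linear system of polynomial size. Otherwise verification is coNP-complete and, unconditionally, no linear matrix inequality of polynomial size characterizes global optimality. The main step shows that these two families are the only obstructions to a polynomial bound on the number of ways in which minimal cuts split the roots. The same classification follows for exact sparsest cut with arbitrary demands between the roots.

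**Key words:** Bivalent quadratic optimization, Global optimality conditions, Sign patterns, Graph minors, Sparsest cut.

**AMS subject classification:** 90C20, 90C46, 90C60, 05C83

## 1 Introduction

We consider the problem $(QP_b)$ of minimizing a quadratic function over $\{-1,1\}^n$. It contains the max cut problem and is NP-hard [1]. Our question concerns verification: for which sign structures does a given point admit a necessary and sufficient global optimality condition that can be checked in polynomial time?

Beck and Teboulle [2] and Pinar [3] gave sufficient conditions that are easy to check. Li [4] gave a necessary and sufficient condition and showed that it becomes an eigenvalue test for a Z-matrix with a nonpositive linear term. He asked for other structures under which the condition can be verified in polynomial time. Under his sign hypothesis, a global minimizer minimizes every monomial separately. We allow arbitrary exceptions to this property among a set $T$ of variables, and require the monomials that are minimized to lie on a graph $G$.

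Global optimality is then the cut condition of multicommodity flow theory, with supply graph $G$ and terminal set $T$ [5]. It is tractable when $T$ has bounded size. It is also tractable when $G$ is planar and $T$ lies on one face [6], or on boundedly many faces, where the relevant cuts can be counted as in [7]. It is hard when $G=K_{2,t}$ [8,9]. Graphs without a $K_{2,t}$ minor were described by Ding [10]. Aprile et al. [11] obtained a decomposition for the rooted version, and used it to control minimal cuts within each part. Classifications by the signs of the objective for *solving* max cut appear in [12], and the checking of directed cut conditions is studied in [13]. To our knowledge, the boundary of tractability for our question was not known, even when every vertex is in $T$.

We make three contributions. First, we give a necessary and sufficient condition whose size is governed by the VC-dimension of the minimal cuts of $G$ on $T$. Second, we prove that this dimension is bounded exactly when large *doubled trees* are excluded as rooted minors. Excluding $K_{2,t}$ is not enough, since doubled paths form a second obstruction. Third, we deduce a dichotomy for all minor-closed classes of pairs $(G,T)$, both for running time and for descriptions by linear matrix inequalities. On every tractable class with $|T|$ unbounded, verification is polynomial although finding a minimizer is NP-hard.

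Section 2 fixes the notation and states the results we quote. Section 3 gives the optimality condition, and Section 4 proves the excluded minor theorem. Section 5 contains the dichotomy and its consequences. Section 6 concludes.

## 2 Preliminaries

For a symmetric matrix $A$ and a vector $a$, consider

$$(QP_b)\qquad \min\ f(x)=x^TAx+2a^Tx\quad\text{s.t.}\quad x\in\{-1,1\}^n .$$

The data are rational in all complexity statements. Given a feasible point $\bar x$, put $V=\{0,1,\dots,n\}$ and define weights on the pairs of $V$ by

$$w_{ij}=-\bar x_i\bar x_jA_{ij},\qquad w_{0i}=-\bar x_ia_i\qquad(1\le i,j\le n,\ i\ne j).$$

Let $\delta(S)$ be the set of pairs with exactly one element in $S$. If $x^S$ arises from $\bar x$ by changing the signs in $S\subseteq\{1,\dots,n\}$, then $f(x^S)-f(\bar x)=4w(\delta(S))$. Hence

$$\bar x\text{ is a global minimizer}\iff w(\delta(S))\ge0\ \text{ for all }S\subseteq V. \tag{1}$$

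A *rooted graph* $(G,T)$ is a graph $G$ with a set $T\subseteq V(G)$ of roots. We say that $w$ has *pattern* $(G,T)$ if $V(G)=V$ and

$$w_{ij}>0\Rightarrow ij\in E(G),\qquad w_{ij}<0\Rightarrow i,j\in T .$$

Equivalently, $w=c-q$, where $c\ge0$ is supported on $E(G)$ and $q\ge0$ on the pairs of $T$. Let $\mathcal K(G,T)$ be the cone of weights with this pattern that satisfy (1). An *LMI description of size $r$* expresses a set as a linear image of an affine section of the $r\times r$ positive semidefinite cone.

A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets *touch* if an edge joins them. In a connected graph, disjoint connected sets can always be enlarged to a partition into connected sets.

A rooted graph $(G',T')$ is a *minor* of $(G,T)$ if there are disjoint connected sets $U_v\subseteq V(G)$, $v\in V(G')$, such that $U_u$ touches $U_v$ for $uv\in E(G')$ and $U_v$ meets $T$ for $v\in T'$.

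The *double* of a tree $\Gamma$ has two vertices $u_i,v_i$ for each vertex $i$ of $\Gamma$, and all of these are roots. For each edge $ij$ of $\Gamma$ it has all four edges between $\{u_i,v_i\}$ and $\{u_j,v_j\}$. Let $\tau(G,T)$ be the largest number of vertices of a tree whose double is a minor of $(G,T)$, or zero if there is none.

We use the following known results.

**Fact 2.1** ([14]). For fixed $k$, one can decide in polynomial time whether two given sets, with at most $k$ vertices in total, lie in two disjoint connected sets.

**Fact 2.2** (two paths theorem [15,16]). Let $s_1,\dots,s_4$ be distinct vertices of a graph $W$. Suppose that there are no two disjoint paths joining $s_1$ to $s_3$ and $s_2$ to $s_4$. Then there is a vertex set $\Phi$, avoiding the $s_i$, with these properties:

- Each component of $W[\Phi]$, called a *flap*, has at most three neighbors.
- Deleting $\Phi$ and making the neighbors of each flap pairwise adjacent gives a graph $W^\circ$ that can be drawn in a disc with $s_1,\dots,s_4$ on the boundary in this order.

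**Fact 2.3** (vital linkages [17]). There is a function $\omega$ with the following property. If at most $k$ disjoint paths cover all vertices of a graph, and no other system of disjoint paths joins the same pairs of ends, then the graph has treewidth at most $\omega(k)$.

In a graph of treewidth $\omega$, any family of pairwise intersecting connected sets can be hit by $\omega+1$ vertices [18].

**Fact 2.4** (rooted grid theorem [19], in the form given in [20]). For each $N$ there is $\theta$ such that, for every graph $G$ and $R\subseteq V(G)$, one of the following holds.

- There is an *$R$-ladder of length $N$*: disjoint connected sets $X_1,\dots,X_N,Y_1,\dots,Y_N$, each meeting $R$, such that $X_i$ touches $Y_i$, $X_i$ touches $X_{i+1}$, and $Y_i$ touches $Y_{i+1}$.
- There is a rooted tree-decomposition of $G$ in which every bag with more than $\theta$ vertices belongs to a non-root leaf and contains no vertex of $R$ outside the bag of its parent.

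**Fact 2.5** ([21]). There is $\gamma>0$ such that, for large $m$, the cone of nonnegative functions $\beta+\sum_{i<j}b_{ij}z_iz_j$ on $\{-1,1\}^m$ has no LMI description of size less than $2^{\gamma m^{2/13}}$.

This is the lower bound for the cut polytope, transferred to its cone of valid inequalities by the factorization theorem of [22].

## 3 Global Optimality Characterization

Call $S$ a *side* of $G$ if it lies in a component $K$ of $G$ and each of $S$ and $K\setminus S$ is connected or empty. A set $R$ is *shattered* if each of its subsets has the form $S\cap R$ for a side $S$. Let $d(G,T)$ be the largest size of a shattered subset of $T$.

We begin with a standard reduction for the cut condition [5].

**Lemma 3.1.** *Let $w$ have pattern $(G,T)$. If some cut has negative weight, then $w(\delta(S))<0$ for some side $S$.*

*Proof.* If $S_1,\dots,S_k$ are the components of $G[S]$, the weights between them are nonpositive. Thus $w(\delta(S))\ge\sum_iw(\delta(S_i))$, and some connected set $S$ has a negative cut. Applying the same inequality to $V\setminus S$ gives a component $S'$ of $G-S$ with a negative cut. Either $S'$ is a component of $G$, or its complement within its component consists of $S$ and connected sets touching $S$. In both cases $S'$ is a side. □

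For $Z\subseteq T$, define

$$\kappa_c(Z)=\min\{c(\delta(S)):S\cap T=Z\}.$$

This is the maximum flow value from $Z$ to $T\setminus Z$ under the capacities $c$.

**Theorem 3.1.** *Let the weights $w=c-q$ at $\bar x$ have pattern $(G,T)$, and let $d(G,T)\le d$.*

(i) *The point $\bar x$ is a global minimizer if and only if*

$$\kappa_c(Z)\ge q(\delta(Z))\quad\text{for every }Z=S\cap T\text{ with }S\text{ a side}. \tag{2}$$

*There are at most $(|T|+1)^d$ such sets $Z$.*

(ii) *The cone $\mathcal K(G,T)$ is a projection of a linear system with $O((|T|+1)^d|V|^2)$ variables and constraints.*

(iii) *For fixed $d$, global optimality can be verified in polynomial time.*

*Proof.* Since $q(\delta(S))=q(\delta(S\cap T))$, condition (1) is equivalent to the inequality in (2) for all $Z\subseteq T$. By Lemma 3.1, the sets listed in (2) suffice. Their number is bounded by the Sauer–Shelah lemma [23]. This proves (i).

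For (ii), take $c$ and $q$ as variables. For each $Z$ in (2), add a flow of value $q(\delta(Z))$ from $Z$ to $T\setminus Z$ respecting $c$.

For (iii), consider all $Z\subseteq Y\subseteq T$ with $|Y|\le d+1$. We can decide whether $Z=S\cap Y$ for some side $S$. For nonempty $Z$, this means that $Z$ lies in a component $K$ and that either $Z=Y\cap K$ or the sets $Z$ and $(Y\cap K)\setminus Z$ lie in disjoint connected sets. Fact 2.1 applies.

Order the roots, and let $T_j$ consist of the first $j$. Let $\mathcal F_j$ consist of the sets $Z\subseteq T_j$ such that $Z\cap Y$ passes this test for every $Y\subseteq T_j$ with $|Y|\le d+1$. No set of size $d+1$ has all its subsets realized by $\mathcal F_j$, so $|\mathcal F_j|\le(j+1)^d$. Each member of $\mathcal F_{j+1}$ restricts to a member of $\mathcal F_j$. These families can therefore be computed successively in polynomial time. The last one contains all sets in (2), and one minimum cut computation for each of its members completes the test. □

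**Example 3.1.** Let $f(x)=2x_1x_2-2x_1-2x_2$ and $\bar x=(1,1)^T$. The matrix in the eigenvalue test of [4] is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that test fails. Here $w_{01}=w_{02}=1$, $w_{12}=-1$ and $T=\{1,2\}$. A unit flow along the path $1,0,2$ establishes (2).

## 4 Excluded Minor Characterization

In this section we show that $d(G,T)$ is bounded in terms of $\tau(G,T)$.

A *rooted $K_{2,t}$* consists of $t+2$ disjoint connected sets: two *hubs*, and $t$ sets that each contain a root and touch both hubs. Until Theorem 4.1, we fix $t\ge3$ and assume:

> **(H)** $G$ is connected, $R\subseteq T$ is shattered, and $(G,T)$ contains neither a rooted $K_{2,t}$ nor, as a minor, the double of a path on $t$ vertices.

We first find a long $R$-ladder when $R$ is large. We then bound the length of such a ladder. The cleaning of the ladder is modeled on the flat wall theorem [14]. The use of minimal linkages and nested loops follows a method from the theory of disjoint paths; see [17,24].

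**Lemma 4.1.** *Assume* (H). *If $|R|$ is sufficiently large in terms of $t$ and $N$, then there is an $R$-ladder of length $N$.*

*Proof.* We may assume that Fact 2.4 gives a tree-decomposition. Call a node *small* if its bag has at most $\theta$ vertices. An *$R$-path* is a path with two distinct ends in $R$.

Suppose that a nonempty set $Z$ meets every $R$-path. Each component of $G-Z$ contains at most one vertex of $R$. Among the components meeting $R$, fewer than $t$ are adjacent to both of two given vertices of $Z$. At most three have the same vertex as their only neighbor, because four roots in such components cannot be split two against two by a side. Hence

$$|R|\le4|Z|+t|Z|^2. \tag{3}$$

Let $V_z$ be the union of the bags at a node $z$ and its descendants. Choose nodes $z_1,z_2,\dots$ for as long as possible, taking $z_i$ to be a deepest small node such that $V_{z_i}\setminus\bigcup_{j<i}V_{z_j}$ contains an $R$-path $Q_i$.

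The chosen bags together meet every $R$-path $Q$. Indeed, $Q$ meets some $V_{z_i}$, since otherwise the process would continue. Take the first such $i$. If $Q$ missed the bag at $z_i$, it would lie in $V_z$ for a small child $z$ of $z_i$, contrary to the choice of $z_i$. By (3), the number of chosen nodes tends to infinity with $|R|$.

Under the ancestor relation the chosen nodes form a forest, in which descendants were chosen earlier. At least half of them have at most one child in this forest. For such a node $z_i$, its bag together with the bag of that child separates $Q_i$ from all other $Q_j$. We thus have arbitrarily many disjoint $R$-paths $Q_1,\dots,Q_L$, each separated from the others by at most $2\theta$ vertices.

Let $r_i,r_i'$ be the ends of $Q_i$. Since $R$ is shattered, there is a partition of $V(G)$ into connected sets $S,S'$ with all $r_i\in S$ and all $r_i'\in S'$. In $G[S]$, contract the longest initial subpath of each $Q_i$ that lies in $S$. Each contracted vertex contains a root and touches $S'$. A minimal tree containing these vertices therefore has fewer than $t$ leaves, so one of its paths contains at least $L/t$ of them.

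Repeat this in $S'$ for the surviving indices, and apply the Erdős–Szekeres theorem. At least $\sqrt L/t$ indices occur in the same order on both paths, after reversing one path if necessary. Renumber them and cut both paths into consecutive pieces. We obtain disjoint connected sets $P_i\ni r_i$ and $P_i'\ni r_i'$ such that $P_i$ touches $P_{i+1}$ and $P_i'$ touches $P'_{i+1}$.

Let $M(i)$ be the set of $j\ne i$ for which $P_j\cup P_j'$ meets $Q_i$. The separation property gives $|M(i)|\le2\theta$. Take an interval $I$ of $N^{2\theta+1}$ indices and divide it into equal intervals $I_1,\dots,I_N$. If, for some $k$, every $i\in I_k$ has an element of $M(i)$ in $I\setminus I_k$, replace $I$ by $I_k$ and repeat. This decreases $|M(i)\cap I|$ for every remaining index, so it happens at most $2\theta$ times.

At the end, each $I_k$ contains an index $i_k$ with $M(i_k)\cap I\subseteq I_k$. Put $X_k=\bigcup_{i\in I_k}P_i$ and $Y_k=\bigcup_{i\in I_k}P_i'$. The path $Q_{i_k}$ meets $X_k$ and $Y_k$ but none of the other sets. Adding to $X_k$ the interior of a shortest subpath of $Q_{i_k}$ between $X_k$ and $Y_k$, for each $k$, gives the ladder. □

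Now fix an $R$-ladder, enlarged so that its sets partition $V(G)$. Call $C_i=X_i\cup Y_i$ a *column*, and call $\bigcup X_i$ and $\bigcup Y_i$ the *rails*. For $i<j$, form $W(i,j)$ from $G[C_i\cup\dots\cup C_j]$ by contracting $X_i,Y_i,X_j,Y_j$ to vertices $x^-,y^-,x^+,y^+$.

The interval $[i,j]$ is *active* if $W(i,j)$ contains disjoint connected sets of one of these types:

(A) a set containing $x^-,x^+$, a set containing $y^-,y^+$, and a third set that contains a root and touches both;

(B) four sets containing $x^-,y^-,x^+,y^+$, respectively, with each of the first two touching each of the last two.

By extending along the rails, any interval containing an active interval is active.

**Lemma 4.2.** *Assume* (H). *If the ladder is sufficiently long in terms of $t$ and $M$, then it has an inactive interval of $M$ columns in which each $C_i$ touches only $C_{i-1}$ and $C_{i+1}$.*

*Proof.* Joining $t$ disjoint intervals of type (A) along the rails gives a rooted $K_{2,t}$. Joining $t$ of type (B) gives a doubled path forbidden by (H). So there are no $2t$ disjoint active intervals, and some inactive interval $I$ is as long as we wish.

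An edge between $C_i$ and $C_j$, with $j\ge i+2$, makes $[i,j]$ active. If it joins $X_i$ to $X_j$, use $X_{i+1}$ as the third set in (A). If it joins $X_i$ to $Y_j$, use the following sets in (B):

$$X_i,\qquad Y_i\cup\dots\cup Y_{j-1},\qquad X_{i+1}\cup\dots\cup X_j,\qquad Y_j .$$

The other cases are symmetric. Thus no such edge has both ends in columns of $I$.

Fewer than $t$ of the sets $X_i$, $i\in I$, touch a column to the left of $I$. Otherwise the union of the columns to the left and $\bigcup_{i\in I}Y_i$ are hubs of a rooted $K_{2,t}$. The same holds for the sets $Y_i$ and for the right side. Removing these fewer than $4t$ exceptional indices leaves a long subinterval of $I$ with the required property. □

**Lemma 4.3.** *Let $[i,j]$ be inactive, and let $r\in R\cap X_k$ with $i<k<j$. Then $W(i,j)$ has no two disjoint paths whose ends interlace in the cyclic sequence $x^-,r,x^+,y^+,y^-$.*

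*Proof.* Suppose that $Q,Q'$ are such paths. Choose a tree $F$ containing $x^-,r,x^+$ and a disjoint path $K$ from $y^-$ to $y^+$, with as few edges outside $Q\cup Q'$ as possible. The rails show that such a choice exists. We may assume that $F$ has no leaves other than the three named vertices. It then consists of an $x^-$–$x^+$ path $P$ and possibly a pendant path to $r$.

An *ear* is a nontrivial subpath of $Q$ or $Q'$ with its ends in $F\cup K$ and no edge or inner vertex there. An ear cannot have both ends in $F$, or both in $K$. It would close a cycle containing an edge outside the forest $Q\cup Q'$, and exchanging that edge for the ear would improve our choice. So every ear joins $F$ to $K$.

If an ear starts in $F-P$, then $F-P$ together with the interior of that ear is the third set in (A). Hence every ear joins $P$ to $K$. If two ears have their ends in strictly opposite orders on $P$ and $K$, cutting both paths between those ends gives (B).

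Otherwise, draw $P$ and $K$ as parallel segments, with the ears between them and the pendant path outside. This is a plane drawing containing $Q\cup Q'$, with $x^-,r,x^+,y^+,y^-$ on the outer face in this order. Disjoint paths with interlacing ends are then impossible. □

For the next lemma, fix any family of disjoint connected sets of $G$, called *layers*, and disjoint sets $R_1,R_2$ of $k$ *terminals* each. The *cost* of a subgraph is the number of its edges that do not lie within a layer.

Suppose that there are disjoint trees $F_1\supseteq R_1$ and $F_2\supseteq R_2$. Choose them with minimum total cost and with every leaf a terminal. A *cell* of $F_i$ is a component of its restriction to a layer.

**Lemma 4.4.** *The following statements hold.*

(i) *No path within a layer joins two cells of $F_1$ while avoiding $F_2$, and likewise with the trees interchanged.*

(ii) *There is $s\ge6$, depending only on $k$, for which there do not exist $s$ layers and $s$ disjoint paths in $F_1\cup F_2$ with each of the paths meeting each of the layers.*

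*Proof.* A path as in (i) has a subpath joining two cells and otherwise avoiding $F_1$. Adding it closes a cycle containing an edge of positive cost. Deleting that edge contradicts minimality.

For (ii), take $s=4k+2\omega(4k)+6$, and suppose that such layers and paths exist. Let $B$ consist of the terminals and the vertices of degree at least three in $F_1\cup F_2$. Then $|B|\le4k$, and $L=(F_1\cup F_2)-B$ consists of at most $4k$ disjoint paths. It has minimum cost among systems of disjoint paths in $G-B$ joining the same pairs of ends.

Keep $s-4k$ of the given layers and $s-4k$ of the given paths, all avoiding $B$. In the union of $L$ and the graphs induced by these layers, contract every edge of $L$ of cost zero. Also contract each vertex outside $L$ into $L$ along edges of its layer. Call the resulting graph $G^*$.

The image $L^*$ of $L$ covers $G^*$. Its edges have cost one, and all other edges have cost zero. Any system of disjoint paths in $G^*$ joining the same pairs lifts to $G-B$ without additional cost. It must therefore contain every edge of $L^*$, and so equals $L^*$. By Fact 2.3, $G^*$ has treewidth at most $\omega(4k)$.

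The retained layers remain disjoint and connected in $G^*$. Each vertex of $G^*$ lies on at most two retained paths, because no such path is contained in a contracted subpath of $L$. The unions of one retained path with one retained layer are connected and pairwise intersecting. A set hitting all these unions must hit all the paths or all the layers. It has at least $(s-4k)/2>\omega(4k)+1$ vertices, a contradiction. □

**Lemma 4.5.** *Under* (H), *the length of an $R$-ladder is bounded in terms of $t$.*

*Proof.* Take $s$ from Lemma 4.4 with $k=4t$, and put $D=5s+2$ and $p=D+1$. Suppose that the ladder is very long. In an interval given by Lemma 4.2, group the columns into layers of five consecutive columns. Take $4t$ disjoint *blocks*, each consisting of $2p+1$ consecutive layers.

In the middle layer of each block, choose two vertices of $R$ on the rail $\bigcup X_i$. Put one in $R_1$ and the other in $R_2$. Since $R$ is shattered, we can choose trees $F_1,F_2$ as in Lemma 4.4.

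*Step 1: a block in which the trees run as paths.* Contract the cells of $F_1$. Every leaf of the resulting tree is a cell containing a terminal, so its layer also meets $F_2$. By Lemma 4.4(i), a shortest path in that layer from the cell to $F_2$ has no inner vertex in $F_1$. Different leaf cells lie in different layers. If there were $t$ of them, they would give a rooted $K_{2,t}$, with $F_2$ and the rest of $F_1$ as hubs.

The contracted tree thus has fewer than $t$ leaves, and fewer than $2t$ vertices of degree other than two. The same holds for $F_2$. Hence there is a block in which every cell has exactly two tree edges leaving it.

Write its layers as $\Lambda_0,\dots,\Lambda_{2p}$, and let $r_1,r_2\in\Lambda_p$ be its terminals. Let $W$ be the graph $W(i,j)$ from the last column of $\Lambda_0$ to the first column of $\Lambda_{2p}$. In $W$, layers $0$ and $2p$ mean $\{x^-,y^-\}$ and $\{x^+,y^+\}$.

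Apart from possible pendant paths to $r_1,r_2$ inside $\Lambda_p$, the trees pass through layers $1,\dots,2p-1$ as disjoint paths. Extend each of these by its two end edges to layers $0$ or $2p$, and call the results *strands*.

*Step 2: a plane graph.* By Lemma 4.3, we may apply Fact 2.2 to $W$ and $x^-,x^+,y^+,y^-$. We obtain flaps and a plane graph $W^\circ$.

No flap contains a whole inner column. The rails would otherwise give four paths from it to $x^\pm,y^\pm$, disjoint outside the column, and hence four neighbors of the flap. So every column meeting a flap contains one of its neighbors. A flap therefore meets at most three consecutive columns. Together with its neighbors, it lies within two consecutive layers. In particular, edges of $W^\circ$ join only equal or consecutive layers.

The *shadow* of a subgraph of $W$ is obtained by deleting its vertices in flaps and replacing its paths through flaps by the corresponding edges of $W^\circ$. The shadows of the layers, and of unions of consecutive layers, are connected.

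*Step 3: strands do not turn back far.* We claim:

> $(*)$ A subpath of a strand with both ends in layers of index at most $j$ lies in layers of index less than $j+D$. The symmetric statement, with the order of the layers reversed, also holds.

Fix $j<2p$. In $W^\circ$, contract the layers of index at most $j$ to a vertex $\ell$, and contract layer $2p$ to a vertex $\rho$. Add an edge $\ell\rho$ outside the disc. The graph remains plane.

A *loop* is a cycle through $\ell$, avoiding $\rho$, formed by part of the shadow of a strand. Its *inside* is the region not containing $\rho$. Its *height* is the largest index of a layer it meets.

Let $C$ be a loop of height $h\ge j+6$, say from $F_1$. Choose $i\in\{h-4,\dots,h-1\}$ with $|i-p|\ge2$. There is a path from $\rho$ through layers of index at least $h$ to a first vertex $v$ of $C$. Together with $\ell\rho$, it joins $\ell$ to $v$ outside $C$.

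Both arcs of $C$ between $\ell$ and $v$ meet layer $i$. Take a shortest path $J$ between these arcs in the shadow of $G[\Lambda_i]$. Its ends interlace with $\ell,v$ on $C$, and it avoids the outside path. Thus $J$ runs inside $C$.

Suppose that $J$ has no vertex of $F_2$. Any flap used by an edge of $J$ then has two neighbors outside $F_2$. This flap avoids $\Lambda_p$, so a vertex of $F_2$ in it would lie on a strand and would give two further neighbors. Hence the flap avoids $F_2$, and $J$ lifts to a walk in $\Lambda_i$ avoiding $F_2$. Its ends lie in different cells of $F_1$, since the tree path between them passes through $v\notin\Lambda_i$. This contradicts Lemma 4.4(i).

So $J$ has a vertex of $F_2$ inside $C$. The shadow of its strand cannot meet $C-\ell$. In both directions it therefore stays inside $C$ until it reaches $\ell$. We have found a loop of height at least $h-4$ that lies inside $C$ apart from $\ell$.

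Starting with a loop of height at least $j+5s$, repetition gives $s$ nested loops of height at least $j+s$. They are disjoint apart from $\ell$. They yield $s$ disjoint paths in $F_1\cup F_2$, each meeting $\Lambda_{j+1},\dots,\Lambda_{j+s}$, contrary to Lemma 4.4(ii). Thus every loop has height less than $j+5s$.

Passing from a vertex in a flap to a neighbor of that flap changes the layer index by at most one. A violation of $(*)$ would therefore give a loop of height at least $(j+1)+5s$, with $j+1$ in place of $j$. This proves $(*)$.

*Step 4: two forbidden paths.* For $\nu=1,2$, let $\sigma_\nu$ be the strand through the cell containing $r_\nu$. By $(*)$, it has one end in layer $0$ and the other in layer $2p$. Orient it from layer $0$, and let $u_\nu$ be its last vertex in $\Lambda_1$. Let $I_\nu$ be its initial part up to $u_\nu$, with the first vertex omitted. The paths $I_1,I_2$ are disjoint. Each meets all five columns of $\Lambda_1$, and each avoids $\Lambda_p$ by $(*)$.

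Let $W'$ be the union of $I_1,I_2$ and the subgraph of $W$ induced by layers $0$ and $1$. No single vertex separates $\{x^-,y^-\}$ from $\{u_1,u_2\}$ in $W'$. Indeed, it misses one rail, one column of $\Lambda_1$, and one of $I_1,I_2$, and these provide a connection. By Menger's theorem, $W'$ has two disjoint paths between these pairs. Say that they join $x^-$ to $u_1$ and $y^-$ to $u_2$.

Continue the first along $\sigma_1$ to $x^+$ or $y^+$. Continue the second along $\sigma_2$, and then within its terminal cell, to $r_2$. These continuations are disjoint and do not return to $W'$. The resulting paths contradict Lemma 4.3. □

**Theorem 4.1.** *There is a function $g$ such that every rooted graph satisfies*

$$\tau(G,T)\le d(G,T)\le g(\tau(G,T)).$$

*Proof.* In a doubled tree, choosing one vertex from each pair gives a connected set with connected complement. Thus, if the double is a minor, one root from each set $U_{u_i}$ gives a shattered set. This proves the first inequality.

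For the second, put $t=2\tau(G,T)+3$. A rooted $K_{2,t}$ yields the double of a star on $\tau(G,T)+1$ vertices, by merging one of its rooted sets into each hub. So (H) holds for any shattered $R\subseteq T$ within its component. Lemmas 4.1 and 4.5 bound $|R|$ in terms of $t$. □

## 5 Classes with Verifiable Global Optimality

We first show that doubled trees encode arbitrary bivalent problems. For stars, the construction is a variant of the max cut reductions in [8,9].

**Lemma 5.1.** *Let $(G,T)$ be the double of a tree $\Gamma$ on $m\ge2$ vertices. Given $h(z)=\beta+\sum_{i<j}b_{ij}z_iz_j$, one can construct in polynomial time weights $w$ with pattern $(G,T)$ such that*

$$w\in\mathcal K(G,T)\iff h\ge0\text{ on }\{-1,1\}^m .$$

*Moreover, the cone in Fact 2.5 is a linear image of $\mathcal K(G,T)$.*

*Proof.* Identify $w$ with the function

$$\varphi_w(y)=\sum_{\{u,v\}}w_{uv}(1-y_uy_v),\qquad y\in\{-1,1\}^{V(G)} .$$

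Condition (1) says that $\varphi_w\ge0$. Put

$$\varphi^0(y)=\sum_{ij\in E(\Gamma)}\big(y_{u_i}+y_{v_i}-y_{u_j}-y_{v_j}\big)^2 .$$

Its weights are $2$ on the edges of $G$, at most $-2$ on the pairs $u_iv_i$, and zero elsewhere. It vanishes at the two constant vectors and at the vectors $y(z)$ given by $y_{u_i}=z_i$, $y_{v_i}=-z_i$. Everywhere else it is at least $4$.

Let $r_{ij}=u_j$ if $b_{ij}\ge0$, and $r_{ij}=v_j$ otherwise. Put $b=\sum_{i<j}|b_{ij}|$, $\lambda=|\beta|+b$, and

$$\psi(y)=\sum_{i<j}|b_{ij}|\,(y_{u_i}y_{r_{ij}}-1)+\frac{\beta+b}{2}\,(1-y_{u_1}y_{v_1}).$$

Then $|\psi|\le3\lambda$, $\psi$ vanishes at the constant vectors, and $\psi(y(z))=h(z)$.

Define $w$ by $\varphi_w=\lambda\varphi^0+\psi$. The only positive weight that $\psi$ can contribute is on $u_1v_1$, where the total weight is at most $-2\lambda+\lambda/2$. So $w$ has pattern $(G,T)$, and $\varphi_w\ge0$ exactly when $h\ge0$. The linear map sending $w$ to $z\mapsto\varphi_w(y(z))$ proves the last assertion. □

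**Theorem 5.1.** *Let $\mathcal C$ be a minor-closed class of rooted graphs. Consider the instances $(A,a,\bar x)$ of $(QP_b)$ whose weights have a pattern in $\mathcal C$.*

(i) *Suppose that $\mathcal C$ excludes some doubled star and some doubled path. Then global optimality of $\bar x$ can be verified in polynomial time, and the cones $\mathcal K(G,T)$, $(G,T)\in\mathcal C$, are projections of linear systems of polynomial size. The polynomials depend on $\mathcal C$.*

(ii) *Otherwise, verification is coNP-complete. Moreover, for every large $m$, some member of $\mathcal C$ with $2m$ vertices has a cone $\mathcal K(G,T)$ with no LMI description of size less than $2^{\gamma m^{2/13}}$.*

*Proof.* The smallest pattern of $w$ can be read from its signs, and it belongs to $\mathcal C$. Every sufficiently large tree contains a given star or a given path. So in case (i), $\tau$ is bounded on $\mathcal C$, and Theorems 4.1 and 3.1 apply.

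In case (ii), $\mathcal C$ contains all doubled stars or all doubled paths. Deciding whether $h\ge0$ in Lemma 5.1 is coNP-hard, by reduction from the complement of max cut [1]. The weights constructed there define an instance on naming one vertex $0$ and taking $\bar x=(1,\dots,1)^T$. A better feasible point certifies non-optimality, so verification is in coNP. The size bound follows from Lemma 5.1 and Fact 2.5. □

The first consequence separates verification from optimization.

**Corollary 5.1.** *Let $\mathcal C$ satisfy Theorem 5.1*(i). *If $|T|$ is bounded on $\mathcal C$, a global minimizer can be found in polynomial time. If $|T|$ is unbounded, finding one is NP-hard, although the given point $\bar x$ can be tested in polynomial time.*

*Proof.* In the first case, minimize $\kappa_c(Z)-q(\delta(Z))$ over all $Z\subseteq T$. In the second, $\mathcal C$ contains all edgeless graphs with every vertex a root. These are patterns for all instances with $A\ge0$ entrywise, $a=0$ and $\bar x=(1,\dots,1)^T$, which include max cut. □

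The *sparsest cut* problem on $(G,T)$ minimizes $c(\delta(S))/q(\delta(S))$ over the sets with $q(\delta(S))>0$. The capacities $c\ge0$ on $E(G)$ and the demands $q\ge0$ between roots are arbitrary.

**Corollary 5.2.** *On a minor-closed class of rooted graphs, sparsest cut can be solved exactly in polynomial time if the class excludes some doubled star and some doubled path. Otherwise it is NP-hard.*

*Proof.* Theorem 3.1, applied to $c-\lambda q$ for $\lambda\ge0$, shows that the optimum is the least ratio $\kappa_c(Z)/q(\delta(Z))$ over the family computed in its proof. Conversely, (1) holds exactly when the optimum is at least one. □

**Example 5.1.** Both obstruction families are needed. A doubled star has no path on six vertices, so it has no long doubled path as a minor.

Conversely, a doubled path has no $K_{2,5}$ minor. Each of two hubs meets an interval of the pairs $\{u_i,v_i\}$. If the intervals overlap, every further connected set touching both hubs meets one of the two pairs next to the overlap. If they lie on opposite sides of the gap between $i$ and $i+1$, every such set meets pair $i$ or pair $i+1$. In both cases there are at most four disjoint sets of this kind. Thus verification is already coNP-complete for patterns whose graph has no $K_{2,5}$ minor.

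## 6 Conclusion

For minor-closed classes of rooted sign patterns, doubled stars and doubled paths are the only obstructions to a global optimality condition given by a linear matrix inequality of polynomial size. Unless P = NP, they are also the only obstructions to verification in polynomial time. Whenever such a matrix inequality exists for the class, a linear system of polynomial size built from flows also suffices.

Several questions remain. Our bound $g$ comes from general graph minor theorems, and we have not determined its true growth. Our patterns do not restrict the negative weights within $T$, so they do not describe tractability that depends on the positions of those weights, as for planar max cut. We have also not treated additional quadratic equality constraints or approximate verification. In particular, it would be interesting to know whether excluding a doubled star alone gives an approximation scheme for sparsest cut.
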